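# DBSCAN at Polynomial Precision: Matching Hopcroft's Exponent in Almost Every Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a fixed dimension $d\ge4$, the best known running time for exact Euclidean DBSCAN has exponent $2-2/(\lceil d/2\rceil+1)$. This exponent comes from a 1991 algorithm for bichromatic closest pairs. The hardness result of Gan and Tao accounts only for an exponent of $4/3$. We improve both sides, for constant $MinPts$ and polynomially bounded integer coordinates.

Let $k$ be the largest integer with $(k+1)(k+2)/2\le d+2$. Unless $d+3$ is a triangular number, we solve DBSCAN deterministically in $O(n^{2k/(k+1)+\delta})$ time for every $\delta>0$. The exceptional dimensions have a slightly larger exponent. Conversely, for every $d\ge4$ we reduce Hopcroft's problem in $\mathbb R^k$ to DBSCAN in $\mathbb R^d$. The classical exponent of that problem is the same number $2k/(k+1)$.

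The resulting exponent is $4/3$ for $d=4,5,6$, then $3/2$ for $d=8,\dots,11$, and $8/5$ for $d=13,\dots,17$. The upper bounds also hold for bichromatic closest pairs and Euclidean minimum spanning trees on such integer inputs, and for $\rho$-approximate DBSCAN on real inputs with $\rho\ge n^{-O(1)}$.

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]: Geometrical problems and computations

**Keywords:** DBSCAN, Bichromatic Closest Pair, Hopcroft's Problem

## 1. INTRODUCTION

DBSCAN [10] clusters a set $P$ of $n$ points in $\mathbb R^d$ using a radius $\epsilon$ and a threshold $MinPts$. It marks the points that have at least $MinPts$ points within distance $\epsilon$, and links marked points that lie within distance $\epsilon$ of each other. When $d$ and $MinPts$ are constants, marking is easy. The cost lies in deciding whether two dense groups of points are linked, especially when many pairs come close to distance $\epsilon$ and none reaches it.

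### 1.1 An Exponent from 1991

Gan and Tao [11] showed that this decision governs the complexity of DBSCAN. Using the closest pair algorithm of Agarwal, Edelsbrunner, Schwarzkopf, and Welzl [1], they obtained the exponent $2-2/(\lceil d/2\rceil+1)$. They also proved that for $d\ge5$, DBSCAN is at least as hard as Hopcroft's problem on points and lines in the plane, which is conjectured to have exponent $4/3$.

Chan and Zheng [5] later removed the lower-order factors from the closest pair bound. Recently Cheng, Mo, and Ding [7] solved the case $d=3$ in near-linear time. To our knowledge, the exponent has not changed for any $d\ge4$. Two questions remain:

1. Is $d=3$ an isolated case, or is the 1991 exponent too large in higher dimensions as well?
2. How does the exponent depend on $d$, and what accounts for its growth?

### 1.2 Our Contributions

Write $t_k=(k+1)(k+2)/2$. For $d\ge2$, let $k=k(d)$ be the largest integer with $t_k\le d+2$, and define

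$$
\theta_d=\begin{cases}\dfrac{2k}{k+1}&\text{if } d+3<t_{k+1},\\[2mm] \dfrac{2k^2-1}{k^2+k-1}&\text{if } d+3=t_{k+1}.\end{cases}
$$

The second case covers $d=3,7,12,18,\dots$, a set of density zero. Throughout, $d$ and $MinPts$ are constants.

First, we solve exact DBSCAN in $O(n^{\theta_d+\delta}\Delta^\delta)$ time for integer coordinates in $[0,\Delta]$, for every $\delta>0$. The same bound holds for bichromatic closest pairs and Euclidean minimum spanning trees. For $\Delta=n^{O(1)}$, this lowers the exponent in every dimension $d\ge5$.

Second, for $d\ge4$ we reduce Hopcroft's problem in $\mathbb R^{k(d)}$ to DBSCAN in $\mathbb R^d$, preserving polynomial precision. Outside the exceptional dimensions, any improvement of our exponent would therefore improve the classical exponent $2k/(k+1)$ of that problem on polynomially bounded integers. In particular, if the planar problem needs $n^{4/3-o(1)}$ time on such inputs, then the exponent of DBSCAN on such inputs is exactly $4/3$ for $d=4,5,6$.

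| $d$ | 4 | 5–6 | 7 | 8 | 9–10 | 11 | 12 | 13–17 |
|---|---|---|---|---|---|---|---|---|
| Previous [1, 5, 11] | 4/3 | 3/2 | 8/5 | 8/5 | 5/3 | 12/7 | 12/7 | 7/4 to 9/5 |
| New, $\theta_d$ | 4/3 | 4/3 | 7/5 | 3/2 | 3/2 | 3/2 | 17/11 | 8/5 |
| Hopcroft in $\mathbb R^{k(d)}$ | 4/3 | 4/3 | 4/3 | 3/2 | 3/2 | 3/2 | 3/2 | 8/5 |

*Table 1: Exponents at polynomial precision. The previous bounds also hold for real inputs.*

Third, we prove the geometric theorem behind the algorithm. It says that the near-zero entries of a nonnegative matrix of rank $d+2$ can be covered cheaply by near-zero submatrices. Outside the exceptional dimensions, the exponent in this theorem is optimal unconditionally.

The hidden constants come from a compactness argument, and we make no claim of practical efficiency.

### 1.3 Paper Organization

Section 2 collects earlier results. Section 3 gives the reduction and the algorithm. Section 4 derives the covering theorem from a lower bound on rank, which Section 5 proves. Section 6 concludes. One lemma is proved in the appendix.

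## 2. RELATED WORK

Section 2.1 defines the problems, Section 2.2 recalls the grid algorithm, and Section 2.3 states the geometric results we use.

### 2.1 Definitions

DEFINITION 1 ([10]). *A point of $P$ is a **core point** if at least $MinPts$ points of $P$ lie within distance $\epsilon$ of it. Join two core points when their distance is at most $\epsilon$. A **cluster** consists of a connected component of this graph and all points within distance $\epsilon$ of that component.*

The DBSCAN problem asks for all clusters. In *$\rho$-approximate DBSCAN* [11], the algorithm may also join core points whose distance is at most $(1+\rho)\epsilon$.

We work on the real RAM, with the floor function available for building grids. Logarithms are natural.

### 2.2 The Grid Algorithm

Gunawan [12] reduced planar DBSCAN to tests between nearby cells of a grid. Gan and Tao extended this to all dimensions. With sorting in place of hashing, their reduction is deterministic.

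LEMMA 1 ([11]). *In $O(n\log n)$ time, DBSCAN reduces to deciding whether $\operatorname{dist}(P_i,P_i')\le\epsilon$ for a list of pairs of subsets of $P$. The sizes $|P_i|+|P'_i|$ sum to $O(n)$, and each $P_i\cup P'_i$ has diameter $O(\epsilon)$. If the answers are arbitrary for distances in $(\epsilon,(1+\rho)\epsilon]$, the output is a $\rho$-approximate clustering.*

### 2.3 Some Geometric Results

**Closest pairs.** The *bichromatic closest pair* (BCP) problem asks for a closest red–blue pair among $n$ colored points. For $d\ge3$ it can be solved in $O(n^{2-2/(\lceil d/2\rceil+1)})$ expected time [5]. For $d=3$ the bound is now $O(n\operatorname{polylog}n)$ on real inputs [7], which is stronger than our result in that dimension. Under the Orthogonal Vectors Hypothesis, the exponent must tend to 2 as $d$ grows [17].

LEMMA 2 ([1]). *A Euclidean minimum spanning tree (EMST) can be computed through BCP calls on subsets of the input, in time within a polylogarithmic factor of the BCP bound.*

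**Hopcroft's problem.** In $\mathbb R^k$, the input is a set of points and hyperplanes, $n$ in total. The question is whether some point lies on some hyperplane. Partitioning methods solve it in $O(n^{2k/(k+1)})$ time [5, 15]. For $k=2$, Erickson [9] proved a matching lower bound for partitioning algorithms.

**Cuttings.** The following is the cutting lemma [6]. It extends from finite sets to measures by taking a Vapnik–Chervonenkis approximation.

LEMMA 3. *For a random hyperplane in $\mathbb R^m$ and any $N\ge1$, space can be divided into $O(N^m)$ possibly unbounded simplices, such that the hyperplane meets the interior of each with probability at most $1/N$.*

**Sources of the method.** Encoding an incidence by a squared linear form is a known device; see Erickson [8]. Our dimension count is modeled on Terracini's lemma and the theory of secant defects [18]. Our tangent spaces come from the study of singular points of convex sets [2].

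We also use the entropy form of product inequalities [4] and the counting idea of Kővári, Sós, and Turán [14]. Lemma 4 adapts a rescaling used by Rothvoß [16]. The cells in Lemma 9 are relatives of Macbeath regions [3]. The magnification in the appendix is in the spirit of local entropy averages [13].

## 3. DBSCAN IN $d$ DIMENSIONS

Section 3.1 proves hardness. Section 3.2 gives the algorithm, assuming the covering theorem.

### 3.1 Hardness

> THEOREM 1. *Let $k\ge2$ and $d\ge t_k-2$. Hopcroft's problem in $\mathbb R^k$, with integer data of absolute value at most $\Delta$, where $\Delta\ge2$, reduces in $O(n\log\Delta)$ time to $k$ instances of DBSCAN in $\mathbb R^d$. Each instance has $MinPts=1$, at most $n$ points, and integer coordinates bounded by $\Delta^{O(1)}$.*

PROOF. We may take $d=t_k-2$. Split the hyperplanes into $k$ groups by the position of a nonzero coefficient. Within a group, divide by that coefficient and rename the coordinates. Incidence then reads

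$$\varphi(x,y)=x_0+y_0+\sum_{i=1}^{k-1}x_iy_i=0,$$

where $x$ describes the point and $y$ the hyperplane. All $|x_i|,|y_i|$ are at most $\Delta$, and a nonzero $\varphi$ has $|\varphi|\ge1/\Delta$.

Expanding $\varphi^2$ gives $t_k$ products. Setting three aside, write

$$\varphi^2=x_0^2+y_0^2+x_1^2y_1^2+\sum_{j=1}^{d-1}f_j(x)g_j(y),$$

with $(f_1,g_1)=(x_1,2y_0y_1)$ and $(f_2,g_2)=(2x_0x_1,y_1)$. For a small $s>0$, put

$$u=(sf_1,\ s^3f_2,\ s^2f_3,\dots,s^2f_{d-1}),\qquad v=-4(s^3g_1,\ sg_2,\ s^2g_3,\dots,s^2g_{d-1}),$$

$$a=1-\sqrt{1-|u|^2+8s^4x_0^2},\qquad b=\sqrt{1-|v|^2+8s^4y_0^2}-1.$$

Map the point to the red point $(u,a)$ and the hyperplane to the blue point $(v,1+b)$. Their squared distance is exactly

$$1+8s^4x_0^2+8s^4y_0^2-2\langle u,v\rangle-2ab.$$

Here $-2\langle u,v\rangle=8s^4\sum_j f_jg_j$. Up to errors of size $s^4\Delta^{O(1)}$, we have $a=s^2x_1^2/2$ and $b=-8s^2y_1^2$. So the squared distance is

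$$1+8s^4\varphi^2\pm s^6\Delta^{O(1)}.$$

Take $s=\Delta^{-c}$ for a large integer constant $c$. Round the coordinates to multiples of $s^6$, and set $\epsilon=1+s^4/\Delta^2$. A red–blue pair is now within distance $\epsilon$ exactly when $\varphi=0$. Scaling by $s^{-6}$ makes all data integral. As in [11], with $MinPts=1$ such a pair exists exactly when some cluster contains both colors. □

### 3.2 The Algorithm

> THEOREM 2. *Fix $d\ge2$, $MinPts$, and $\delta>0$. There are deterministic algorithms for:*
>
> - *$\rho$-approximate DBSCAN on real inputs, in $O(n^{\theta_d+\delta}\rho^{-\delta})$ time for all $0<\rho\le1$;*
> - *exact DBSCAN, BCP, and EMST on integer coordinates in $[0,\Delta]$, in $O(n^{\theta_d+\delta}\Delta^\delta)$ time.*

Set $r=d+2$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^r$. Distance tests become sign tests through the identity

$$|o-o'|^2-\epsilon^2=\big\langle(|o|^2-\epsilon^2,\,1,\,-2o),\ (1,\,|o'|^2,\,o')\big\rangle.\tag{1}$$

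DEFINITION 2. *A **$\tau$-block** is a product $A\times B$ of sets of vectors such that $\langle x,y\rangle\le\tau$ for all $x\in A$ and $y\in B$.*

> THEOREM 3 (BLOCK COVERS). *Fix $\theta\in(\theta_d,2)$ and $\gamma>0$. There is a constant $C_0$ with the following property. Let $\mathcal X,\mathcal Y\subset\mathbb B$ be finite sets with positive probability weights $\mu,\nu$, and suppose $\langle x,y\rangle\ge0$ on $\mathcal X\times\mathcal Y$. Let $\alpha,\beta\le1$ satisfy $\alpha+\beta=\theta$, and let $0<\lambda\le1$. Then the pairs with $\langle x,y\rangle\le\lambda$ can be covered by $C_0\lambda$-blocks $A_i\times B_i$ with*
> $$\sum_i\mu(A_i)^\alpha\nu(B_i)^\beta\le\lambda^{-\gamma}\big(1+\log(|\mathcal X||\mathcal Y|)\big).$$

The algorithm magnifies each block and recurses.

LEMMA 4. *Suppose $|\langle x,y\rangle|\le\tau$ on a finite product $A\times B$. In linear time, we can map its vectors to $x',y'\in\mathbb B$ with $\langle x',y'\rangle=\langle x,y\rangle/(\kappa\tau)$, where $\kappa=r^22^r$.*

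PROOF. Choose a basis $a_1,a_2,\dots$ of the span of $A$ from $A$, each time taking the vector farthest from the span of its predecessors. Every $x\in A$ has Gram–Schmidt coefficients of absolute value at most 1. Back substitution gives $x=\sum_i c_ia_i$ with $|c_i|\le2^r$. Set $x'=(c_i)_i/(r2^r)$ and $y'=(\langle a_i,y\rangle)_i/(r\tau)$, padded with zeros. □

**Algorithm.** Fix $\theta,\gamma$ and a sufficiently small constant $\lambda$. Cover $\mathbb B$ by $N=O(\lambda^{-r})$ grid cells of diameter at most $\lambda/2$. Put $\Gamma=\log^2(2N)$ and

$$\psi(m,n)=(mn)^{\theta/2}\exp\Big((1-\theta/2)\sqrt{\Gamma^2+\log^2(m/n)}\Big).$$

For $m,n\ge1$ we have $\max(m,n)\le\psi(m,n)=O((m+n)^\theta)$.

Given nonempty $A,B\subset\mathbb B$ and $\zeta>0$, the procedure $\mathrm{Test}(A,B,\zeta)$ works as follows.

1. If $\zeta\ge1$, return any pair.
2. From each of $A$ and $B$, choose one representative per occupied cell. If some pair of representatives has inner product at most 0, return it.
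3. Cover the representative pairs of inner product at most $\lambda$ by $C_0\lambda$-blocks of representatives. Let $A_i\times B_i$ be the corresponding products of original vectors. Among the constantly many covers, choose one that minimizes $\sum_i\psi(|A_i|,|B_i|)$ up to a factor of 2.
4. Rescale each $A_i\times B_i$ by Lemma 4 with $\tau=(C_0+1)\lambda$, and recurse with $\zeta/(\kappa\tau)$. Return any pair found.

**Correctness.** Passing to representatives changes an inner product by at most $\lambda$. So Lemma 4 applies in Step 4, and every pair with nonpositive inner product belongs to some subproblem. Test therefore returns a pair whenever a nonpositive pair exists. Any pair it returns has inner product at most $\zeta$.

**Time Analysis.** Consider a call with $|A|=m$ and $|B|=n$. Its own work is $O(m+n)$.

Let $(\alpha,\beta)$ be the gradient of $\log\psi$ with respect to $(\log m,\log n)$. Then $\alpha+\beta=\theta$ and $\theta-1<\alpha,\beta<1$. On each set of representatives, average the distribution of the vectors with the uniform distribution. This gives weights $\mu,\nu\ge1/(2N)$.

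A block with weights $(a,b)$ contains at most $2am$ and $2bn$ original vectors. The second derivative of $\sqrt{\Gamma^2+z^2}$ is at most $1/\Gamma$, and $\log^2(a/b)\le\Gamma$. Hence

$$\psi(2am,2bn)\le4e\,a^\alpha b^\beta\,\psi(m,n).$$

By Theorem 3, one level of recursion multiplies the sum of $\psi$ by at most $8e\lambda^{-\gamma}(1+2\log N)$. Choose $\lambda$ so small that this factor is at most $\lambda^{-2\gamma}$ and $\kappa\tau\le\sqrt\lambda$. The depth is then at most $1+2\log(1/\zeta)/\log(1/\lambda)$. The total time is

$$O\big((m+n)^\theta\zeta^{-4\gamma}\big).$$

**Proof of Theorem 2.** Translate and scale each pair in Lemma 1 so that $\epsilon=1$ and its points have norm $O(1)$. Lift by (1), scale into $\mathbb B$, and call Test with $\zeta$ a small constant times $\rho$. The sizes sum to $O(n)$, which proves the first claim.

For integer inputs, we may assume $\epsilon^2\le d\Delta^2$ and then replace $\epsilon^2$ by $\lfloor\epsilon^2\rfloor+1/2$. With $\rho=1/(12\epsilon^2)$, no distance lies in $(\epsilon,(1+\rho)\epsilon]$, so the output is exact. For BCP, binary search over squared distances uses $O(\log\Delta)$ calls with $\zeta=\Theta(\Delta^{-2})$. Lemma 2 gives the EMST bound. □

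## 4. BLOCK COVERS

Section 4.1 describes the limit of a sequence of counterexamples to Theorem 3. Section 4.2 proves the theorem by excluding such limits. Section 4.3 shows that its exponent is sharp.

### 4.1 Obstructions

DEFINITION 3. *An **$(\alpha,\beta)$-obstruction** in $\mathbb R^r$, where $0<\alpha,\beta\le1$, is a random pair $(X,Y)$ with $\langle X,Y\rangle=0$ almost surely. It takes values in a product $\mathcal X\times\mathcal Y$ of compact subsets of $\mathbb B$ on which the inner product is nonnegative. For some probability measures $\mu,\nu$ and constants $C,\gamma>0$, it satisfies:*

- *(O1) $\Pr[X\in A,Y\in B]\le C\mu(A)^\alpha\nu(B)^\beta$ for all Borel sets $A,B$;*
- *(O2) $\Pr[X\in A,Y\in B]\le C\tau^\gamma$ for every $\tau>0$ and every $\tau$-block $A\times B$.*

Conditioning on an event of positive probability preserves these properties, with a larger $C$.

> THEOREM 4 (RANK BOUND). *Suppose $\mathbb R^r$ contains an $(\alpha,\beta)$-obstruction. If integers $2\le p\le q$ satisfy $(p-1)(1-\alpha)<\beta$ and $(q-1)(1-\beta)<\alpha$, then*
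> $$r\ge R(p,q):=1+\sum_{i=1}^q\big(1+\min(p,i)\big)=(p+1)(q+1)-\frac{p(p+1)}2.$$

COROLLARY 1. *If $\theta=\alpha+\beta>\theta_d$, then $\mathbb R^{d+2}$ contains no $(\alpha,\beta)$-obstruction.*

PROOF. Suppose it does. If $\beta=1$, take $p=2$ and let $q$ grow to get a contradiction. The case $\alpha=1$ is symmetric.

Otherwise put $p=\lceil\beta/(1-\alpha)\rceil$ and $q=\lceil\alpha/(1-\beta)\rceil$. Both are at least 2, and by symmetry we may assume $p\le q$. With $k=k(d)$, Theorem 4 gives $R(p,q)\le d+2<t_{k+1}$. Since $R(p,q)\ge R(p,p)=t_p$, we have $2\le p\le k$. Moreover,

$$\frac1{p-1}+\frac1{q-1}\le\frac{2-\theta}{\theta-1}<\frac{2-\theta_d}{\theta_d-1}\le\frac2{k-1}.\tag{2}$$

Write $p=k-j$. Inequality (2) gives $k\ge2j+2$ and $q\ge k+j+1$. If $j\ge1$, then

$$2R(p,q)-2t_{k+1}\ge2jk-3j^2-j-2\ge j^2+3j-2>0,$$

which is impossible. So $p=k$.

Now $R(k,k+1)=t_{k+1}-1$, so $q=k+1$ and $d+3=t_{k+1}$. In this case $(2-\theta_d)/(\theta_d-1)=1/(k-1)+1/k$. This contradicts the strict inequality in (2). □

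### 4.2 Proof of Theorem 3

It suffices to show that every distribution $\pi$ on the pairs with $\langle x,y\rangle\le\lambda$ has a nonempty $C_0\lambda$-block with

$$\pi(A\times B)\ge\lambda^\gamma\mu(A)^\alpha\nu(B)^\beta.\tag{3}$$

Indeed, apply (3) repeatedly to the uniform distribution on the uncovered pairs. The fractions covered in successive steps sum to at most $1+\log(|\mathcal X||\mathcal Y|)$.

For a nonempty product $A\times B$, let $\tau(A,B)$ be the larger of $\lambda$ and its maximum inner product. Choose $A\times B$ to maximize

$$\frac{\pi(A\times B)}{\mu(A)^\alpha\,\nu(B)^\beta\,\tau(A,B)^\gamma}.$$

The maximum is at least 1, as $\mathcal X\times\mathcal Y$ shows. So the maximizer satisfies (3). It remains to bound $\tau/\lambda$ by a constant, where $\tau=\tau(A,B)$.

Suppose instead that $\tau/\lambda\to\infty$ along a sequence of instances. In each, condition $\pi,\mu,\nu$ on the maximizer and rescale by Lemma 4. Call the results $\pi',\mu',\nu'$. By maximality, every $\sigma$-block $A'\times B'$ satisfies

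$$\pi'(A'\times B')\le\mu'(A')^\alpha\,\nu'(B')^\beta\,\min\{1,\max(\lambda/\tau,\kappa\sigma)\}^\gamma.\tag{4}$$

Pass to a subsequence along which $\alpha,\beta$ converge and the three measures converge weakly. The limit of $\pi'$ is supported on orthogonal pairs. Inner products between the supports of the other two limits are nonnegative.

Apply (4) to shrinking open neighborhoods of compact sets. This gives (O1) and (O2) in the limit for compact sets, and hence for Borel sets. The limit is an obstruction, contrary to Corollary 1. □

### 4.3 Sharpness

PROPOSITION 1. *If $k\ge2$ and $r\ge t_k$, the conclusion of Theorem 3 fails for every $\theta\in(1,2k/(k+1))$ and all sufficiently small $\gamma$.*

PROOF. Take a maximal $\eta$-separated set of unit vectors $a\in\mathbb R^{k+1}$, with uniform weights. Let both $\mathcal X$ and $\mathcal Y$ consist of the symmetric matrices $aa^{\mathsf T}$. They lie in a space of dimension $t_k$ and have inner products $\langle a,b\rangle^2$. For $\lambda=\eta^2$, the pairs to be covered have total product weight $\Omega(\eta)$.

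Let sets $A,B$ of these unit vectors define an $O(\lambda)$-block. Let $Z,Z'$ be the $\eta$-neighborhoods of $\operatorname{conv}(\pm A)$ and $\operatorname{conv}(\pm B)$. The body $Z$ contains disjoint cones over caps of radius $\eta/2$ around the points of $A$. So $\mu(A)=O(\operatorname{vol}Z)$, and likewise $\nu(B)=O(\operatorname{vol}Z')$.

Inner products on $Z\times Z'$ are $O(\eta)$. The Blaschke–Santaló inequality therefore gives $\mu(A)\nu(B)=O(\eta^{k+1})$. With $\alpha=\beta=\theta/2$, every cover costs $\Omega(\eta^{1-(k+1)(1-\theta/2)})$. This exponent is negative. □

## 5. THE RANK BOUND

The model for Theorem 4 is the pair $X=aa^{\mathsf T}$, $Y=bb^{\mathsf T}$, with $a\perp b$ in $\mathbb R^{k+1}$. Nonnegativity forces the hyperplane $Y^\perp$ to contain the whole tangent space at $X$. Successive random tangent spaces in $Y^\perp$ add $k+1,k,\dots,2$ dimensions. One more dimension lies outside $Y^\perp$, for a total of $t_k$.

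We recover this count for an arbitrary obstruction, whose support need not be smooth. Sections 5.1 and 5.2 show that a few samples of $X$ cannot pin down a continuously distributed feature of $Y$. Section 5.3 defines tangent spaces, and Section 5.4 counts their dimensions.

### 5.1 Opacity

All choices below are made measurably, and null sets are discarded. A *label* is a finite-valued function $U$ of $Y$. We write $H$ for entropy and $I$ for mutual information. Unless stated otherwise, *samples* $X_1,X_2,\dots$ are conditionally independent copies of $X$ given $Y$.

DEFINITION 4. *$Y$ is **$\ell$-opaque** to $X$ if there are constants $\ell'>\ell$ and $C$ such that $\ell' I(U;X)\le H(U)+C$ for every label $U$.*

Opacity survives replacing either variable by a function of itself. It also survives conditioning on $Y\in B$, with the same $\ell'$. To see this, extend a label on $B$ by one new value outside $B$ and apply the chain rule.

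LEMMA 5. *In an obstruction, $Y$ is $\ell$-opaque to $X$ whenever $\ell(1-\beta)<\alpha$.*

PROOF. Let $p_u=\Pr[U=u]$ and $b_u=\nu(U=u)$. By (O1), the law of $X$ given $U=u$ has a density $f_u$ with respect to $\mu$. Since $\mu(f_u>s)\le1/s$, we have

$$\Pr[f_u(X)>s\mid U=u]\le(Cb_u^\beta/p_u)\,s^{-\alpha}.$$

Integrating gives $\alpha\,\mathbb E[\log f_u(X)\mid U=u]\le\log(Cb_u^\beta/p_u)+1$. Also $I(U;X)\le\mathbb E\log f_U(X)$ and $\sum_up_u\log b_u\le-H(U)$. Therefore $\alpha I(U;X)\le(1-\beta)H(U)+O(1)$. □

For an $\ell$-opaque pair, put $\omega=(1-\ell/\ell')/2$.

LEMMA 6 (DECODING). *Let $Y$ be $\ell$-opaque to $X$, and consider a family of labels. For a label $U$, draw $\ell$ copies $(X_i,Y_i)$ of $(X,Y)$ independently given $U$. Suppose a "good" event has probability at least $1-\omega$ given each value of $U$. Suppose that on this event, $X_1,\dots,X_\ell$ and $O(1)$ bits of advice confine $U$ to $O(1)$ values, uniformly over the family. Then $H(U)=O(1)$.*

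PROOF. The bad event contributes at most $\sum_u\Pr[U=u,\text{bad}]\log(1/p_u)\le\omega H(U)$ to the conditional entropy. So $H(U\mid X_1,\dots,X_\ell)\le\omega H(U)+O(1)$. Conditional independence gives $I(U;X_1,\dots,X_\ell)\le\ell I(U;X)$. Hence $H(U)\le(\ell/\ell'+\omega)H(U)+O(1)$, and the coefficient is less than 1. □

**Localization.** We obtain good events as follows. Let $\mathcal L_y$ be the law, given $Y=y$, of a vector-valued function of $(X,Y)$. For almost every $y_0$, each weak neighborhood of $\mathcal L_{y_0}$ contains $\mathcal L_Y$ with positive probability.

Suppose an open set of $\ell$-tuples has probability greater than $1-\omega$ under $\mathcal L_{y_0}^{\otimes\ell}$. Condition $Y$ on a small enough neighborhood. The open set then has probability at least $1-\omega$ under every $\mathcal L_{y_1}\otimes\dots\otimes\mathcal L_{y_\ell}$.

### 5.2 Three Consequences

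An *atom* of a random variable is a value taken with positive probability.

LEMMA 7. *Let $Y$ be $\ell$-opaque to $X$. Let $f(Y)$ and $g(X,Y)$ be bounded vectors, and let $\Lambda(X,Y)$ be a bounded matrix. Suppose that all pairs $(x,y),(x,y')$ in a set of full measure satisfy*

$$|\Lambda(x,y)(f(y)-f(y'))|\le|g(x,y)-g(x,y')|\,|f(y)-f(y')|.$$

*If $\bigcap_{i\le\ell}\ker\Lambda(X_i,Y)=0$ almost surely, then $f(Y)$ has an atom.*

PROOF. By localization, for some $\sigma>0$ we may take the good event to be that $\sum_i|\Lambda(X_i,Y_i)z|>\sigma|z|$ for all $z\ne0$. Let $U$ be the cell containing $f(Y)$ in a grid of side $t$. The advice records the cell of each $g(X_i,Y_i)$ in a grid of cell diameter $\sigma/(2\ell)$.

Compare two good outcomes with the same $X_i$ and the same advice. Let $z$ be the difference between the centers of their $U$-cells. Each $f(Y_i)-f(Y'_i)$ equals $z+O(t)$. The hypothesis gives $\sigma|z|\le\sigma|z|/2+O(t)$, so only $O(1)$ cells are possible.

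By Lemma 6, $H(U)$ stays bounded as $t\to0$. Thus arbitrarily small cells carry a fixed positive probability, and $f(Y)$ has an atom. □

LEMMA 8. *Let $Y$ be $\ell$-opaque to $X$. Let $W$ be a subspace determined by $Y$, and let $X$ determine a list of subspaces of fixed length. Suppose that, almost surely, the zero map is the only linear map $\phi:W\to\mathbb R^r/W$ satisfying*

$$\phi(T\cap W)\subseteq(T+W)/W\tag{5}$$

*for all $T$ in the lists of $X_1,\dots,X_\ell$. Then $W$ has an atom.*

PROOF. Condition $Y$ so that $W$ is the graph of a bounded matrix $f(Y)$ in a fixed orthogonal splitting of $\mathbb R^r$. For a listed $T$, let $\Pi$ and $\Pi^*$ be the orthogonal projections onto

$$\{a:(a,fa)\in T\}\qquad\text{and}\qquad\{b:(-f^{\mathsf T}b,b)\perp T\}.$$

In these coordinates, (5) says that $\Pi^*\phi\,\Pi=0$.

Take $(x,y)$ and $(x,y')$ with the same $x$, and put primes on the objects belonging to $y'$. Pairing $(a,fa)\in T$ with $(-f'^{\mathsf T}b,b)\perp T$ gives $\Pi^{*\prime}(f-f')\Pi=0$. Hence

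$$|\Pi^*(f-f')\Pi|\le|\Pi^*-\Pi^{*\prime}|\,|f-f'|.$$

Apply Lemma 7 with $\Lambda\phi=\Pi^*\phi\,\Pi$ and $g=\Pi^*$, stacked over the list. □

Let $K_y$ be the closed convex cone generated by the support of $X$ given $Y=y$. Let $F_y$ be its linear span.

LEMMA 9. *In an obstruction where $Y$ is $\ell$-opaque to $X$, the sum $X_1+\dots+X_\ell$ cannot almost surely lie in the relative interior of $K_Y$.*

PROOF. Suppose it does. Condition $Y$ so that $F_y$ has a basis $z_1(y),\dots,z_s(y)\in K_y\cap\mathbb B$, of fixed size, in which the coordinate vector $a(X,Y)$ of $X$ is bounded. Put $z(y)=\sum_jz_j(y)$.

Localize the law of $a$ at a point $y_0$. Choose $\sigma\in(0,1)$ and a compact set $Q$ in the interior of the coordinate cone of $K_{y_0}$, so that the event

$$\textstyle\sum_i a(X_i,Y_i)-\sigma(1,\dots,1)\in\operatorname{int}Q$$

qualifies as good. Finitely many support points of $\mathcal L_{y_0}$ generate a cone with $Q$ in its interior, and nearby laws have support points near each of them. So we may assume that $Q$ lies in the coordinate cone of every $K_y$.

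For $t>0$ and $w\in\mathcal Y$, define $h_y(w)=\langle z(y),w\rangle+t$. Fix a small constant $\eta$. Call $y$ *close to* $y^\circ$ if

$$|\langle z_j(y)-z_j(y^\circ),w\rangle|\le\eta\,h_{y^\circ}(w)\quad\text{for all $j$ and all $w\in\mathcal Y$}.$$

Greedily select centers, each not close to any earlier one. The process ends because $h_{y^\circ}\ge t$ and the bases are bounded. Let $U$ be the first center to which $Y$ is close.

The samples determine the function $h(w)=\langle\sum_iX_i,w\rangle+t$. Replacing every $z_j(Y_i)$ by $z_j(U)$ changes $h$ by $O(\eta h_U)$. On the good event, therefore, $\sigma h_U/2\le h\le O(h_U)$.

Consider the seminorm $\|v\|=\sup_{w\in\mathcal Y}|\langle v,w\rangle|/h(w)$. The centers compatible with $h$ have bases of size $O(1)$ in this seminorm, and any two of these bases differ by $\Omega(\eta)$. By volume, there are $O(1)$ such centers. Lemma 6 gives $H(U)=O(1)$.

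Now let $y,y'$ share the center $y^\circ$. Since $\langle z(y'),y'\rangle=0$, closeness gives $h_{y^\circ}(y')\le2t$. It follows that $\langle z_j(y),y'\rangle=O(t)$ for all $j$. So each event $U=y^\circ$ lies in an $O(t)$-block. By (O2), $H(U)\to\infty$ as $t\to0$, a contradiction. □

### 5.3 Tangent Spaces

We first normalize the obstruction in Theorem 4, in three steps.

**No proper subspaces.** If $Y$ lies in a proper subspace with positive probability, condition on this event and project $X$ orthogonally to the subspace. This gives an obstruction with smaller $r$. The same applies to $X$. So we may assume that no proper subspace contains either variable with positive probability. By (O2), both are nonzero, and hence $r\ge2$.

**Stable spans.** Let $V_x$ be the span of the support of $Y$ given $X=x$. Among all conditionings, choose one that minimizes the sum of the essential suprema of $\dim F_Y$ and $\dim V_X$. Further conditioning then leaves these spaces unchanged. Define the *tangent spaces*

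$$T_x=V_x^\perp,\qquad T'_y=F_y^\perp.$$

Almost surely, $X\in T_X\subseteq Y^\perp$.

**A zero–one law.** Form the vector of monomials of degree at most $r$ in the entries of $X$ and of the projection onto $T_X$. Form the analogous vector for $Y$. Minimize the dimensions of their conditional spans in the same way. No proper subspace of such a span then has positive conditional probability, since we could condition on it.

Consequently, given $Y$, a polynomial of degree at most $r$ in these entries vanishes with probability 0 or 1. By Fubini's theorem, so does a polynomial of degree at most $r$ in each of several samples. Apply this to minors. Given $Y$, the sum of a fixed subspace with prescribed lines $\mathbb RX_i$ and spaces $T_{X_i}$ has almost surely constant dimension. The same holds with $X$ and $Y$ exchanged.

Now regard $X=X_0$ as one more sample, and write $T_i=T_{X_i}$. Define

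$$S_j=T_1+\dots+T_j,\qquad L_j=T_0\cap S_j,$$

$$e_j=\dim S_{j+1}-\dim S_j,\qquad c_j=\dim(S_{j+1}+F_Y)-\dim(S_j+F_Y).$$

Both sequences are nonincreasing, by exchangeability, and $e_j=e_0-\dim L_j$.

Let $\Sigma_y$ be the smallest subspace that almost surely contains $T_X$ given $Y=y$. Let $D_y=\Sigma_y^\perp$, which contains $y$. Then $\dim\Sigma_Y=\sum_je_j$ and $\dim(\Sigma_Y/F_Y)=\sum_jc_j$.

Define $c'_j$ and $D'_x$ with the roles of $X$ and $Y$ exchanged. Condition so that all the dimensions above are constants. Both $c_0$ and $c'_0$ equal the rank of the inner product on $T_X\times T'_Y$; call this number $c$. We have

$$r=\dim D_Y+\sum_je_j,\qquad e_0=\dim D'_X+\sum_jc'_j.\tag{6}$$

The next two lemmas concern a normalized obstruction in which $Y$ is $\ell$-opaque to $X$.

LEMMA 10. *Either $c_\ell\ge1$ or $\dim D_Y\ge\ell+2$.*

The proof is in the appendix.

LEMMA 11. *The following statements hold.*

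1. *$e_\ell\ge1$.*
2. *If $j<\ell$, then $e_j=e_0$ or $e_j\ge e_{j+1}+1$.*
3. *If $j\le\ell$ is the first index with $X\in S_j$, then $e_{j-1}\ge e_j+2$.*

PROOF. A nonzero subspace $W(Y)\subseteq Y^\perp$ cannot have an atom, because $Y$ lies in no proper subspace with positive probability. We use this with Lemma 8.

If $e_\ell=0$, then $T_1,\dots,T_\ell$ span $W=\Sigma_Y$. Condition (5) forces $\phi=0$, so $W$ has an atom. This contradiction proves Statement 1.

For the other statements we prove a claim. *Let $1\le j\le\ell$, and suppose $L_j$ is almost surely a function $L(X,Y)$. If $j<\ell$, or if $L_j=L_{j-1}+\mathbb RX$, then $L_j=0$.*

Let $W(Y)$ be the smallest subspace that almost surely contains $L(X,Y)$ given $Y$. In any relation $w_0+\dots+w_j=0$ with $w_i\in T_i$, each $w_i$ belongs to $L(X_i,Y)$. Hence $L(X_0,Y)\subseteq\sum_{i=1}^jL(X_i,Y)$. Since $X_0$ is a fresh sample, this sum equals $W$.

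It follows that $T_0,\dots,T_j$ are independent modulo $W$. Indeed, if $\sum_iw_i\in W$, we can subtract elements of the spaces $L(X_i,Y)$ to obtain a relation. So every $w_i$ lies in $W$.

Suppose $\phi$ satisfies (5) for some of these $T_i$, and consider a relation among them. Its terms lie in $W$, and their images lie in the independent spaces $(T_i+W)/W$. So $\phi$ kills every term.

- If $j<\ell$, use the samples $X_0,\dots,X_j$. Every vector of each $L(X_i,Y)$ is a term of a relation, so $\phi=0$.
- If $L_j=L_{j-1}+\mathbb RX$, use only $X_1,\dots,X_j$, and add the line $\mathbb RX_i$ to each list. Then $\phi(X_i)=0$. Each $L(X_i,Y)$ is spanned by $X_i$ and by terms of relations among these samples. Again $\phi=0$.

In both cases $W$ has an atom, so $W=0$. This proves the claim.

For Statement 2, suppose $j\ge1$ and $e_j=e_{j+1}$. Then $L_{j+1}=L_j$ does not depend on $X_{j+1}$. By symmetry and conditional independence, it depends on none of $X_1,\dots,X_{j+1}$. The claim gives $L_j=0$, that is, $e_j=e_0$.

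For Statement 3, note that $L_j\supseteq L_{j-1}\oplus\mathbb RX$. If equality held, $L_j$ would not depend on $X_j$, and so would be a function of $(X,Y)$. The claim would give $X=0$. Thus $\dim L_j\ge\dim L_{j-1}+2$. □

### 5.4 Proof of Theorem 4

Put $\ell=q-1$. By Lemma 5, $Y$ is $\ell$-opaque to $X$, and $X$ is $(p-1)$-opaque to $Y$. Lemma 10, with the roles exchanged, gives $c'_{p-1}\ge1$ or $\dim D'_X\ge p+1$. By (6),

$$e_0\ge p+\max(c,1),\qquad\text{and } e_0=p+c \text{ forces } D'_X=\mathbb RX.\tag{7}$$

Let $g_i=1+\min(p,q-i)$ for $0\le i\le\ell$. Thus $R(p,q)=1+\sum_ig_i$.

*Case 1: $c_\ell=0$.* Lemma 11 and (7) give $e_i\ge\min(e_0,q-i)\ge g_i-1$. Lemma 10 gives $\dim D_Y\ge q+1$. By (6), $r\ge R(p,q)$.

*Case 2: $c_\ell\ge1$ and $X\notin S_\ell$.* Since $X\in T_0\cap F_Y$, we have $e_\ell\ge c_\ell+1\ge2$. Lemma 11 gives $e_i\ge\min(e_0,q+1-i)\ge g_i$. Again $r\ge R(p,q)$.

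*Case 3: $c_\ell\ge1$ and $X\in S_\ell$.* Let $j\ge1$ be the first index with $X\in S_j$. Then $F_Y\subseteq S_j$, so $c_j=e_j<e_0$. Lemma 11 gives

$$e_i\ge q-i\ge g_i-1\quad(j\le i\le\ell),\qquad e_i\ge g_i\quad(i<j).$$

We also have $e_0\ge g_0+c-1$ and $c\ge c_j\ge q-j$. Therefore

$$r\ge R(p,q)+(c-1)-(q-j)\ge R(p,q)-1.$$

It remains to exclude $r=R(p,q)-1$. In that case, $e_0=p+c$ and $c=c_j=q-j$.

The equality $c_0=c_j$ says that $T_0,\dots,T_j$ are independent modulo $F_Y$. Together with $F_Y\subseteq S_j$, this gives

$$L_j=T_0\cap F_Y,\qquad F_Y=\sum_{i=1}^j(T_i\cap F_Y).\tag{8}$$

So $L_j$ is a nonzero function of $(X,Y)$. The claim in Lemma 11 forces $j=\ell$. Hence $c=1$ and $\dim(T_X\cap F_Y)=p$. By (7), $D'_X=\mathbb RX$.

Let $M(x,y)$ be the common kernel of all linear functionals that are nonnegative on $K_y$ and vanish at $x$. These functionals include $F_y^\perp$ and a spanning set of $V_x$. Thus

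$$\mathbb RX\subseteq M(X,Y)\subseteq T_X\cap F_Y.$$

We show that the second inclusion is almost surely an equality. Otherwise, condition on $\dim M\le p-1$, keeping the present $K_y$ and $M$. Draw $Y_1,\dots,Y_{p-1}$ independently given $X$.

Because $D'_X=\mathbb RX$, the zero–one law shows that a fixed subspace strictly containing $\mathbb RX$ is almost surely not contained in $F_{Y_i}$. Starting from $M(X,Y_1)$, each further sample therefore lowers the dimension of the intersection until it reaches 1. So $\bigcap_iM(X,Y_i)=\mathbb RX$.

Condition $X$ so that $\langle h,X\rangle$ has a positive lower bound for some fixed $h$, and set $f(x)=x/\langle h,x\rangle$. Choose $r$ bounded functionals $w_s(x,y)$ of the above kind whose common kernel is $M(x,y)$. For $(x,y)$ and $(x',y)$, nonnegativity gives

$$0\le\langle w_s(x,y),\,f(x')-f(x)\rangle\le\langle w_s(x,y)-w_s(x',y),\ f(x')-f(x)\rangle.$$

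Apply Lemma 7 with the roles exchanged, taking $g=(w_s)_s$ and letting $\Lambda$ have rows $w_1,\dots,w_r,h$. Then $f(X)$ has an atom, so $X$ lies on a fixed line with positive probability. This contradicts the normalization.

Hence $M(X,Y)=T_X\cap F_Y$ almost surely. Take a functional that is nonnegative on $K_Y$ and vanishes at $X_1+\dots+X_\ell$. It vanishes at each $X_i$, hence on each $T_i\cap F_Y$, and hence on $F_Y$ by (8). So the sum lies in the relative interior of $K_Y$, contrary to Lemma 9. □

## 6. CONCLUSIONS

For constant $MinPts$ and polynomial precision, DBSCAN in $d\ge4$ dimensions contains Hopcroft's problem in about $\sqrt{2d}$ dimensions. Unless $d+3$ is triangular, it can be solved with the classical exponent of that problem, up to an arbitrarily small constant. This exponent is optimal for block covers. For general algorithms, our lower bound is a reduction, and it does not rule out faster algorithms for both problems.

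Two questions are left open. One is the exponent in the exceptional dimensions, beginning with the gap between $4/3$ and $7/5$ at $d=7$. The other is whether the factor $\Delta^\delta$ can be removed, so that the exact algorithm applies to real inputs.

## APPENDIX: Proof of Lemma 10

Suppose $c_\ell=0$ and $\dim D_Y=m+1$ with $0\le m\le\ell$. Then, almost surely,

$$F_Y+T_1+\dots+T_\ell=\Sigma_Y.\tag{9}$$

We magnify the distribution of $Y$ while preserving opacity. In the limit, nonnegativity becomes convexity in $m$ variables, and this yields a contradiction.

**Coordinates.** Condition $(Y,\Sigma_Y)$ on a small neighborhood of a support point whose first component is nonzero. In suitable orthonormal coordinates on $\mathbb R^r=\mathbb R^s\times\mathbb R^{m+1}$, we have

$$\Sigma_y=\{(w,-G_y^{\mathsf T}w):w\in\mathbb R^s\},\qquad y=\chi_y\,(A_y(u_y),1,u_y).$$

Here $0<\chi_y\le1$, the matrix $G_y$ and the vector $u_y\in\mathbb R^m$ are bounded, and $A_y(u)=G_y(1,u)$ is an affine map. Call $(u_y,A_y)$ the *jet* of $y$, and put

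$$b(y,y')=A_{y'}(u_{y'})-A_y(u_{y'}).$$

Let $v$ and $\bar T$ be the projections of $X$ and $T_X$ to $\mathbb R^s$. Then

$$\langle X,y'\rangle=\chi_{y'}\langle v,b(Y,y')\rangle\ge0.\tag{10}$$

Write $\Pi_{\bar T}$ for the orthogonal projection onto $\bar T$. Since $T_X\subseteq\Sigma_Y$, the affine map $\Pi_{\bar T}A_Y$ is determined by $X$.

For a set $B$ of values of $Y$, define $\operatorname{osc}B=\sup_{y,y'\in B}|b(y,y')|$. By (10), the event $Y\in B$ lies in an $(\operatorname{osc}B)$-block. So (O2) gives

$$\Pr[Y\in B]\le C(\operatorname{osc}B)^\gamma.\tag{11}$$

**Choosing a cell.** Fix $\ell<\ell''<\ell'$, and put $\sigma=\gamma(1-\ell''/\ell')$. Condition $Y$ on any set $B_0$ of positive probability. For a label $U$ with cells $B_U$, consider

$$J(U)=\ell''I(U;X)+\sigma\,\mathbb E\log\frac1{\operatorname{osc}B_U}-H(U).$$

Opacity and (11) show that $J$ is bounded above. Take a label within $1/2$ of the supremum. One of its cells $B$ has the following property. Conditionally on $Y\in B$, every label $U$ satisfies

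$$\ell''I(U;X)+\sigma\,\mathbb E\log\frac{\operatorname{osc}B}{\operatorname{osc}B_U}\le H(U)+1.\tag{12}$$

Otherwise we could refine every cell, and the chain rule would increase $J$ by more than 1.

**Passing to a limit.** Localize the law of $(v,\bar T)$ at a typical $y_0$. Taking $B_0$ from shrinking neighborhoods gives a sequence of cells $B$ that satisfy (12). Their conditional laws $\mathcal L_y$ converge uniformly to $\mathcal L_{y_0}$.

Let $F$ be the span of $v$ under $\mathcal L_{y_0}$. By the zero–one law, no proper subspace of $F$ contains $v$ with positive probability. By (9), $F$ and $\ell$ independent copies of $\bar T$ almost surely span $\mathbb R^s$.

In each cell $B$, work on the affine hull of $\{u_y:y\in B\}$. Choose a simplex with vertices in this set and at least half the supremal volume. In affine coordinates that make this simplex standard, all $u_y$ are bounded by a constant.

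Pick $y_B\in B$, and replace each $A_y$ by $(A_y-A_{y_B})/\operatorname{osc}B$. These maps have norm at most 2 at the vertices of the simplex. So the normalized jets are uniformly bounded. The normalization divides $b$ by $\operatorname{osc}B$.

Along a subsequence, the dimension of the hull is constant, and the joint law of $(v,\bar T)$ and the normalized jet converges weakly. In the limit, write

$$\bar Y=(u,A),\qquad\bar X=(v,\bar T,\Pi_{\bar T}A).$$

The pair $(v,\bar T)$ has law $\mathcal L_{y_0}$ and is independent of $\bar Y$. Define $b$ on jets by the same formula as before. The limit has three properties.

(a) *$\bar Y$ is $\ell$-opaque to $\bar X$.* Drop the nonnegative middle term of (12). For partitions with null boundaries, entropy converges and mutual information is lower semicontinuous. Other finite partitions follow by approximation.

(b) *There is no set of jets of positive probability on which $b$ vanishes identically.* Otherwise take a compact such set. For any $\tau>0$, it has an open neighborhood on which $|b|\le\tau$. Far enough along the sequence, this neighborhood has probability bounded below independently of $\tau$. Its indicator label violates (12) for small $\tau$.

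(c) *$\langle v,b(\bar y,\bar y')\rangle\ge0$ for all $v,\bar y,\bar y'$ in the respective supports.* This follows from (10) and independence.

Choose a flat $E$ of least dimension that contains $u$ with positive probability. Condition on $u\in E$, and restrict all affine maps to $E$. Properties (a)–(c) persist. Now $\dim E\le\ell$, and no hyperplane of $E$ contains $u$ with positive probability.

**The map $\Pi_FA$ has an atom.** Suppose not. Two independent copies $A,A'$ then almost surely have $\Pi_FA\ne\Pi_FA'$. Hence the affine functions $\langle v,A(\cdot)\rangle$ and $\langle v,A'(\cdot)\rangle$ almost surely differ. For almost every $v$, the random affine function $\varphi=\langle v,A(\cdot)\rangle$ therefore has no atom.

Let $Z(v,\varphi)$ be the convex hull of all $u'$ such that some jet $(u',A')$ in the support has $\langle v,A'(\cdot)\rangle=\varphi$. This set is determined by $\bar X$, because $v\in\bar T$, and it contains $u$.

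By (c), on $Z(v,\varphi)$ the function $\varphi$ is at least $\langle v,A''(\cdot)\rangle$ for every jet $(u'',A'')$ in the support. For fixed $v$, distinct functions $\varphi$ thus have sets $Z(v,\varphi)$ with disjoint interiors in $E$. Only countably many of these sets have nonempty interior.

If $\dim E=0$, this already gives an atom of $\varphi$, a contradiction. Otherwise, almost surely, $Z(v,\varphi)$ lies in a hyperplane of $E$. We may choose this hyperplane as a function of $\bar X$.

Apply Lemma 3 to this random hyperplane, and let $U$ be the simplex containing $u$. Almost surely $u$ is in the interior of that simplex, so the hyperplane meets the interior. Therefore

$$I(U;\bar X)\ge\log N,\qquad H(U)\le\ell\log N+O(1).$$

For large $N$, this contradicts (a).

**Completing the proof.** Condition on an atom of $\Pi_FA$. Apply Lemma 7 to $(\bar X,\bar Y)$ with

$$f=A,\qquad\Lambda f=(\Pi_Ff,\ \Pi_{\bar T}f),\qquad g=0.$$

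Jets that share a value of $\bar X$ have the same $\Lambda f$. The kernel condition holds because $F$ and $\ell$ copies of $\bar T$ span $\mathbb R^s$. So $A$ has an atom. On that atom, $b$ vanishes identically, contrary to (b). □
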